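# Extragradient-Inspired SAM Can Learn from Polynomially Fewer Samples than SAM or Extragradient: A Separation for Per-Example Updates on Single-Index Models

Claude

*Autonomous unpublished manuscript*

**Abstract.** Extragradient-Inspired Sharpness-Aware Minimization (EISAM) places a descent step before the normalized ascent step of SAM. It has been reported to generalize better than SAM and to depend less on the radius $\rho$. We prove that the added step can change the exponent of the sample complexity.

The data follow a binary Gaussian single-index model in dimension $d$, with generative exponent $k\ge3$. One neuron is trained on the unit sphere in a single pass, and each optimizer processes examples separately before the updates are averaged. For our upper bounds we assume that the population risk falls at order $k$ as the weight begins to align with the hidden direction.

For a ReLU neuron with the correlation loss and any fixed $\rho>0$, suitably tuned EISAM reaches constant overlap with the hidden direction from $O(d^{k/2}\log^2d)$ samples. This matches the statistical-query lower bound up to logarithms. On the same loss, the iterates of SGD, SAM and extragradient remain uninformative for $d^{k-1}/\mathrm{polylog}(d)$ samples, under every preset schedule of learning rates, radii and batch sizes. This lower bound also covers their variants with any fixed number of inner steps, all uphill or all downhill. For a class of smooth losses we prove the same lower bound and an upper bound of $O(d^{k/2+1/4}\log^2d)$. For the ReLU loss, one cosine schedule works for all radii in any prescribed compact subinterval of $(0,\infty)$, using $O(d^{(k+1)/2}\log^2d)$ samples.

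## 1 Introduction

Optimizers that minimize the same loss can need very different amounts of data. Sharpness-Aware Minimization (SAM) [2] evaluates its gradient after a normalized step uphill. The extragradient method [3] evaluates its gradient after an unnormalized step downhill.

Fu et al. [1] combined the two steps in EISAM. They report better test performance than SAM and less sensitivity to the radius $\rho$. Their theory does not settle whether the combination can achieve something that a well-tuned SAM cannot. It consists of upper bounds, and the leading term of their strongly convex stability bound increases with the prediction step size $s$. There is also a reason for doubt: both inner steps lie along the same gradient $\mathbf g$, so together they look like a SAM step of radius $\rho-s\|\mathbf g\|$.

We show that the combination can be polynomially stronger than either part. Our setting is the Gaussian single-index model, in which the label depends on one hidden direction. Its difficulty is governed by an integer $k$. Online SGD uses about $d^{k-1}$ samples [4], whereas statistical-query and low-degree lower bounds lie at $d^{k/2}$ [5].

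The gain occurs where the two steps nearly cancel. The descent step moves the preactivation of an example $\mathbf x$ by a multiple of $\|\mathbf x\|^2$. The ascent step moves it back by a multiple of $\|\mathbf x\|$. When the means cancel, the remainder measures $\|\mathbf x\|-\sqrt d$, a statistic that optimal estimators are known to exploit [15]. We call this cancellation *resonance*.

All results concern one-pass training of one neuron on the sphere, with per-example inner steps, binary labels and $k\ge3$. The upper bounds need a compatibility condition between the loss and the labels (Definition 4). For the ReLU neuron it holds for every label model, every bias outside a finite set, and one of the two output signs. Our contributions are the following.

- **An optimal exponent for EISAM.** For a ReLU neuron with the correlation loss, $O(d^{k/2}\log^2d)$ samples give constant overlap with the hidden direction. For a class of smooth losses, including the logistic loss of an arctangent neuron, $O(d^{k/2+1/4}\log^2d)$ samples suffice (Theorem 1).
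- **Robustness to the radius.** For the ReLU loss, a cosine schedule passes through the resonance. One tuning then serves a whole compact interval of radii, at the cost of a factor $\sqrt d$ (Theorem 2).
- **A lower bound for both parent methods.** On the same losses, the iterates of SGD, SAM, extragradient and their multi-step variants need $d^{k-1}/\mathrm{polylog}(d)$ samples. The hyperparameters may follow any preset schedule, with no restriction on their size (Theorem 3).
- **A gap in test error.** At a common sample size, a constant number of EISAM runs yields a feature with nearly Bayes-optimal error. The corresponding baseline feature is asymptotically no better than a constant predictor (Corollary 1).

## 2 Related Work

**Generalization of SAM.** Foret et al. [2] observed that computing perturbations on small groups of examples improves generalization. Andriushchenko and Flammarion [6] analyzed the per-example case, which is the one we use. Chen et al. [7] separated SAM from SGD in a convolutional model. Tan et al. [8] gave stability bounds for strongly convex losses, and Schliserman et al. [9] showed that SAM can overfit convex ones. Yu et al. [10] proposed other combinations of SAM with extrapolation. We know of no earlier sample-complexity separation between EISAM and SAM.

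**Single-Index Models.** Ben Arous et al. [4] identified the exponent $k-1$ for online spherical SGD with small steps. We follow their approach of studying the drift and noise of the overlap. Barzilai and Shamir [11] proved lower bounds for unconstrained SGD.

The exponent $k/2$ is attained by explicit smoothing of the loss [12], by the partial-trace estimator [5], by averaging gradients over many random weight perturbations [13], and by averaged Langevin dynamics [14]. The crossover at overlap $d^{-1/4}$ in our analysis also appears in [12]. Thus the rate $d^{k/2}$ is known. Our result is that an existing optimizer attains it with two gradients per example, on a loss where both of its parent methods fail to do so.

**Sample Reuse.** Reusing an example lets a gradient method transform its label, which can reduce the sample complexity [16], [17], [18]. The closest work is that of Arnaboldi et al. [18]. They study extragradient and unnormalized SAM on the sphere with the correlation loss. They note that the inner step shifts the preactivation by a multiple of $\|\mathbf x\|^2\approx d$, and they treat exponents at most two. With binary labels, no label transformation lowers the exponent. Our gain comes from the fluctuation of $\|\mathbf x\|^2$ around $d$.

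**The Input Norm.** Joshi et al. [15] showed that smoothing and the partial trace exploit low-degree spherical harmonics, and that optimal running time in the statistical-query model requires the input norm. The importance of the norm is their insight. Our Lemma 1 is a related expansion, adapted to a single update.

## 3 Methodology

We consider losses $f(\mathbf w)=\ell(\langle\mathbf w,\mathbf x\rangle,y)$. An optimizer maps the current weight and one example to a displacement $\mathbf u$. All optimizers are run as follows, with the convention $\mathbf 0/\|\mathbf 0\|=\mathbf 0$.

> **Algorithm 1 (One-pass spherical training).** Draw $\mathbf w_0$ uniformly from the unit sphere. For $t=0,\dots,T-1$:
>
> 1. Draw $M_t$ fresh examples and compute their displacements $\mathbf u_1,\dots,\mathbf u_{M_t}$ at $\mathbf w_t$.
> 2. Set $\mathbf U_t=(\mathbf I-\mathbf w_t\mathbf w_t^\top)\frac1{M_t}\sum_i\mathbf u_i$.
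> 3. Set $\mathbf w_{t+1}=(\mathbf w_t+\mathbf U_t)/\|\mathbf w_t+\mathbf U_t\|$.

The sample size is $n=\sum_tM_t$.

### 3.1 Sharpness-Aware Minimization and the Extragradient Method

**Definition 1 (One-Sided Method).** Fix $K\ge1$, a sign $\varsigma$, and nonnegative numbers $s^{(r)},\rho^{(r)},\gamma^{(r)}$. Starting from $\mathbf v_0=\mathbf w$, set

$$
\mathbf g_r=\nabla f(\mathbf v_r),\qquad
\mathbf v_{r+1}=\mathbf v_r+\varsigma\Big(s^{(r)}\mathbf g_r+\rho^{(r)}\frac{\mathbf g_r}{\|\mathbf g_r\|}\Big),\qquad
\mathbf u=-\sum_{r=0}^{K-1}\gamma^{(r)}\mathbf g_r .
$$

The case $K=1$ is SGD. The sign $\varsigma=+1$ includes SAM, unnormalized SAM and multi-step SAM. The sign $\varsigma=-1$ includes extragradient and repeated descent on one example.

### 3.2 Extragradient-Inspired Sharpness-Aware Minimization

With $\mathbf g=\nabla f(\mathbf w)$, the update of [1, Section 4.1] is

$$
\mathbf w'=\mathbf w-s\mathbf g+\rho\frac{\mathbf g}{\|\mathbf g\|},\qquad
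\mathbf u=-s\mathbf g-\eta\nabla f(\mathbf w').
$$

Write $z=\langle\mathbf w,\mathbf x\rangle$, $R=\|\mathbf x\|$ and $q=q(z,y)=-\partial_z\ell(z,y)$. Then

$$
\mathbf u=(sq+\eta\tilde q)\,\mathbf x,\qquad \tilde q=q(z',y),\qquad
z'=z+\operatorname{sgn}(q)\big(s|q|R^2-\rho R\big). \tag{1}
$$

### 3.3 Resonance

Here is the idea, informally. Take $\mathbf x\sim N(0,\mathbf I_d)$ and $|q|=1$, and choose

$$
s=\frac{\rho}{\sqrt d}+\frac{\Delta}{d} \tag{2}
$$

with $\rho$ and $\Delta$ of order one. The terms $sR^2$ and $\rho R$ both have size $\sqrt d$. Either term alone would move $z$ far from the region where $q$ varies. Their difference is

$$
D:=sR^2-\rho R=\frac{\rho R\,(R^2-d)}{\sqrt d\,(R+\sqrt d)}+\frac{\Delta R^2}{d}\approx\Delta+\rho\,(R-\sqrt d). \tag{3}
$$

The second gradient therefore responds at order one to a relative change of $d^{-1/2}$ in the input norm. The prediction step itself has length about $\rho$, and averaging over the batch keeps its noise small.

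## 4 Sample Complexity Analysis of EISAM

All proofs are in Appendix A.

### 4.1 Notations and Preliminaries

Let $\varphi$ be the standard normal density, $He_l$ the monic Hermite polynomials, and $H_l=He_l/\sqrt{l!}$. Constants $c,C>0$ may depend on the link, the loss and the quantities fixed in a statement, but never on $d$. All statements are for sufficiently large $d$.

**Definition 2 (Binary Single-Index Model).** The input is $\mathbf x\sim N(0,\mathbf I_d)$. The label $y\in\{\pm1\}$ satisfies $\mathbb E[y\mid\mathbf x]=h(\langle\mathbf w^*,\mathbf x\rangle)$, for a unit vector $\mathbf w^*$ and a fixed measurable link $h:\mathbb R\to[-1,1]$. Put $\lambda_l=\int h\,He_l\,\varphi$ and $k=\min\{l\ge1:\lambda_l\ne0\}$. We assume $3\le k<\infty$.

Every function of a binary label is affine, so $k$ is also the generative exponent of [5]. Every $k$ occurs with balanced labels: let $h\varphi$ be a small multiple of the $k$th derivative of a smooth, nonnegative, compactly supported bump.

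**Definition 3 (Losses).** The loss does not depend on $d$ and has one of two types.

- **(R)** $\ell(z,y)=-ay\max(z+b,0)$ with $a\in\{\pm1\}$ and $b\in\mathbb R$, so that $q=ay\mathbf 1\{z+b>0\}$. For this type, set $\epsilon=1$.
- **(S)** Each $q(\cdot,y)$ is $C^\infty$, and for some $p>1$,
$$|q(z,y)|\ge c(1+|z|)^{-p},\qquad |\partial_z^jq(z,y)|\le C_j(1+|z|)^{-p-j}\quad(j\ge0).$$
The function $|q|$ has a unique maximizer $(z_0,y_0)$, with $z_0\ne0$ and $\beta:=-\frac12\partial_z^2|q|(z_0,y_0)>0$. The loss is scaled so that the maximum is $1$. For this type, set $\epsilon=d^{-1/4}$.

An example of type (S), up to scaling, is the logistic loss $\log(1+e^{-ayA})$ with $A=\arctan(z+b)+\pi/2$. Here $|q|=\sin^2A/(1+e^{ayA})$ and $p=2$. The maximum has $ay=-1$, and $\log|q|$ has negative second derivative in $A\in(0,\pi)$. The condition $z_0\ne0$ excludes one value of $b$.

For a function $\psi$ of the label, write $\psi^\circ=\frac12(\psi|_{y=1}-\psi|_{y=-1})$. The population risk is a function $\mathcal R(m)$ of the overlap $m=\langle\mathbf w,\mathbf w^*\rangle$. Its Hermite expansion gives

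$$
-\mathcal R'(m)=\sum_{i\ge k-1}\lambda_{i+1}\,\mathbb E[q^\circ(z)He_i(z)]\,\frac{m^i}{i!}\qquad(|m|<1). \tag{4}
$$

**Definition 4 (Compatibility).** The loss is compatible with the link if $\lambda_k\mathbb E[q^\circ He_{k-1}]>0$. In that case, set

$$\tau_\star=\sup\{r\le1:\mathcal R'(m)\ne0\text{ whenever }0<|m|<r\}>0 .$$

For type (R), the expectation equals $a\,He_{k-2}(-b)\varphi(b)$. For the arctangent example it is proportional to $a\,\partial_b^{k-1}\mathbb E(1+(z+b)^2)^{-1}$, a nonzero analytic function of $b$. In both cases, for every link and every $b$ outside a discrete set, one sign $a$ is compatible.

Finally, write $\bar m=\sqrt{1-m^2}$ and $\mathbf w^*=m\mathbf w+\bar m\mathbf e$, where $\mathbf e\perp\mathbf w$ is a unit vector. Put

$$\xi=\langle\mathbf e,\mathbf x\rangle,\qquad\mathbf x^\perp=\mathbf x-z\mathbf w,\qquad V=\|\mathbf x^\perp\|^2,\qquad R^2=z^2+V.$$

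Every method above has $\mathbf u=\psi(z,V,y)\,\mathbf x$ for a scalar function $\psi$. Its *drift* is $\mu[\psi]=\mathbb E[\psi\xi]$. The rescaled overlap $X_t=\sqrt d\,m_t$ obeys

$$
X_{t+1}=\frac{X_t+Z_t}{\sqrt{1+\|\mathbf U_t\|^2}},\qquad Z_t=\sqrt d\,\bar m_t\langle\mathbf U_t,\mathbf e_t\rangle. \tag{5}
$$

### 4.2 Drift Analysis

Let $W\sim\chi^2_{d+1}$ be independent of $z$. Its orthonormal polynomials $P_j$ are rescaled Laguerre polynomials, with leading coefficients

$$p_j=\prod_{r=1}^j\big(2r(d+2r-1)\big)^{-1/2}\asymp d^{-j/2}.$$

Define $c_{ij}[\psi]=\mathbb E[\psi^\circ(z,W)H_i(z)P_j(W)]$ and $\|\psi^\circ\|^2=\mathbb E\,\psi^\circ(z,W)^2$.

**Lemma 1 (Drift Expansion).** *For bounded measurable $\psi$, we have $\mathbb E[\psi\mathbf x^\perp]=\mu[\psi]\mathbf e$. With $\theta=|m|+d^{-1/4}$, every integer $N\ge0$ satisfies*

$$
\bigg|\mu[\psi]-\sum_{k\le i+2j+1\le N}\lambda_{i+2j+1}\,c_{ij}[\psi]\,p_j\frac{m^i\bar m^{2j+1}}{\sqrt{i!}}\bigg|\le C_N\|\psi^\circ\|\,\theta^N .
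$$

At initialization, $|m|$ is of order $d^{-1/2}$. Raising $j$ by one replaces a factor $m^2\approx1/d$ by $d^{-1/2}$. SGD has only the terms with $j=0$. Write $k-1=\iota+2J$ with $\iota\in\{0,1\}$, so that $J\ge1$. The most useful coefficient is $c_{\iota J}$.

**Lemma 2 (Resonance).** *Let the loss be of type (R) or (S), and let $s$ satisfy (2). The following hold uniformly for $(\rho,\Delta)$ in compact subsets of $(0,\infty)\times\mathbb R$.*

1. *We have $\|\tilde q^\circ\|^2\le C\epsilon$ and $|c_{ij}[\tilde q]|\le C_{ij}\epsilon$. For unit vectors $\mathbf v\perp\mathbf w$ and $r\ge0$, we have $\mathbb E[|\tilde q|\,|\langle\mathbf v,\mathbf x\rangle|^r]\le C_r\epsilon$.*
2. *The ratio $c_{\iota J}[\tilde q]/\epsilon$ converges to a continuous function $\Gamma(\rho,\Delta)$. For every $\rho>0$, the function $\Gamma(\rho,\cdot)$ takes both signs.*

We take $\eta=\kappa s/\sqrt\epsilon$ with $\kappa\le1$. Then $\psi=s\chi$, where $\chi=q+\kappa\epsilon^{-1/2}\tilde q$.

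**Lemma 3 (Drift at Resonance).** *Let the loss be compatible and of type (R) or (S). Fix $\tau'\in(0,\tau_\star)$ and a compact set $\mathcal K$ on which $\lambda_k\Gamma>0$. For every sufficiently small fixed $\kappa>0$ there are constants $c>0$ and $K_0\ge1$ such that, for $(\rho,\Delta)\in\mathcal K$ and $|m|\le\tau'$,*

$$
\operatorname{sgn}(m)^\iota\,\mu[\chi]\ \ge\ c\sqrt\epsilon\,d^{-(k-2)/4}\cdot
\begin{cases}|m|+d^{-1/2},&k\text{ odd},\\ |m|-K_0d^{-1/2},&k\text{ even}.\end{cases}
$$

Here $\operatorname{sgn}(m)^0=1$. By comparison, the drift of SGD has order $|m|^{k-1}$.

### 4.3 Convergence Analysis

Put $\nu=\sqrt\epsilon\,d^{-k/4}$.

**Lemma 4 (Escape from Small Overlap).** *In the setting of Lemma 3, there are constants $C_0,C$ with the following property. Suppose that $T_0$ consecutive iterations use $(\rho,\Delta_t)\in\mathcal K$, $\eta_t=\kappa s_t/\sqrt\epsilon$ and batch size $M=\lceil C_0/\nu\rceil$. From any starting point, the probability that $|m|<\tau'$ throughout these iterations is at most $C\log d/(\nu T_0)$.*

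**Theorem 1 (Sample Complexity of EISAM).** *Let the loss be compatible and of type (R) or (S). For every $\rho>0$ and $\tau\in(0,\tau_\star)$, there are constants $\Delta,\kappa,C_0$ such that Algorithm 1 with the EISAM displacement and*

$$
s=\frac\rho{\sqrt d}+\frac\Delta d,\qquad\eta=\frac{\kappa s}{\sqrt\epsilon},\qquad M=\Big\lceil\frac{C_0}\nu\Big\rceil,\qquad T=\Big\lceil\frac{\log^2d}\nu\Big\rceil
$$

*satisfies $\mathbb P(|m_T|\ge\tau)\to1$. It uses $O(d^{k/2}\log^2d)$ samples for type (R), and $O(d^{k/2+1/4}\log^2d)$ samples for type (S).*

Statistical-query algorithms that make polynomially many $\mathrm{VSTAT}(n)$ queries need $n=\Omega(d^{k/2})$ to reach constant overlap [5, Theorem 3.2]. The rate for type (R) matches this bound up to $\log^2d$.

### 4.4 Sensitivity to the Perturbation Radius

Condition (2) ties $s$ closely to $\rho$. Fu et al. recommend a cosine schedule for $s$, and such a schedule removes the need for this tuning.

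**Theorem 2 (One Schedule for an Interval of Radii).** *Let the loss be compatible and of type (R). Fix $0<\rho_-<\rho_+$ and $\tau\in(0,\tau_\star)$. There are constants $\kappa,C_0$ such that Algorithm 1 with the EISAM displacement and*

$$
s_t=\frac{\rho_+}{\sqrt d}\Big(1+\cos\frac{\pi t}T\Big),\quad\eta_t=\kappa s_t,\quad M=\lceil C_0d^{k/4}\rceil,\quad T=\lceil d^{(k+2)/4}\log^2d\rceil
$$

*satisfies $\inf_{\rho\in[\rho_-,\rho_+]}\mathbb P(|m_T|\ge\tau)\to1$. It uses $O(d^{(k+1)/2}\log^2d)$ samples.*

### 4.5 Lower Bound for One-Sided Methods

Put $L=\log d$ and $\mathcal T=\{|z|\le L,\ |V-d|\le L\sqrt d\}$.

**Lemma 5 (Drift of One-Sided Methods).** *Fix $K$ and a loss of type (R) or (S). There are constants $c,C_1$, and for every $C_2$ a constant $C_3$, with the following property. Each one-sided method with $K$ gradients has a deterministic scale $\omega\ge0$ such that, whenever $|m|\le L^{C_2}/\sqrt d$,*

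$$
|\psi|\mathbf 1_{\mathcal T}\le\omega,\qquad
\mathbb P\big(|\psi|\mathbf 1_{\mathcal T}\ge\omega L^{-C_1}\big)\ge c,\qquad
|\mu[\psi\mathbf 1_{\mathcal T}]|\le\omega L^{C_3}d^{-(k-1)/2}.
$$

*The constants and the required size of $d$ do not depend on the hyperparameters. For type (R), the same holds for EISAM with $|s\sqrt d-\rho|\ge c_0(s\sqrt d+\rho)$, for any fixed $c_0>0$.*

**Theorem 3 (Lower Bound for SGD, SAM and Extragradient).** *Fix $K$ and a loss of type (R) or (S). There is a constant $C$ such that the following holds. Run Algorithm 1 with one-sided methods that use $K$ gradients. The signs, hyperparameters and batch sizes may be arbitrary deterministic functions of $t$ and $d$. If $n\le d^{k-1}/\log^Cd$, then with probability tending to one, uniformly over these schedules,*

$$\max_{t\le T}|m_t|\le\frac{\log^Cd}{\sqrt d}.$$

*For type (R), the conclusion also holds for EISAM if $|s_t\sqrt d-\rho_t|\ge c_0(s_t\sqrt d+\rho_t)$ for all $t$, with $c_0>0$ fixed.*

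Theorems 1 and 3 give a polynomial separation for every $k\ge3$, for both types of loss. For the ReLU loss and $k\ge4$, Theorem 2 gives more: EISAM at its worst radius in the interval needs polynomially fewer samples than SAM at its best radius.

### 4.6 Test Error

Let $\operatorname{err}(\mathbf w)$ be the least test error of a classifier that depends only on $\langle\mathbf w,\mathbf x\rangle$. Given the outputs $\mathbf w^1,\dots,\mathbf w^N$ of independent runs, let $\hat{\mathbf w}$ be the normalization of $\sum_j\operatorname{sgn}(\langle\mathbf w^j,\mathbf w^1\rangle)\,\mathbf w^j$.

**Corollary 1 (Gap in Test Error).** *Under the assumptions of Theorem 1, for every $\delta>0$ there is an $N$ independent of $d$ such that the following hold with probability tending to one.*

1. *For runs of EISAM as in Theorem 1, $\operatorname{err}(\hat{\mathbf w})$ exceeds the Bayes error by at most $\delta$.*
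2. *For runs as in Theorem 3, $\operatorname{err}(\hat{\mathbf w})\ge\frac12(1-|\lambda_0|)-\delta$.*

For balanced labels, $\lambda_0=0$ and the Bayes error is strictly below $1/2$. The baselines then remain at chance.

## 5 Conclusion

In the model studied here, the prediction step of EISAM changes the exponent of the sample complexity. No preset tuning of SAM or extragradient reproduces the gain, even with a larger fixed number of gradient evaluations. The gain comes from combining a normalized step with an unnormalized step of the opposite sign. Flatness plays no role in the proofs.

The analysis does not cover a perturbation shared by several examples, which is how [1] states the method. The lower bound concerns the iterates of one-pass training on the losses of Definition 3. It makes no claim about other losses, momentum, data-dependent schedules or iterate averaging. Whether resonance contributes to the gains reported for deep networks remains open.

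## Appendix A: Additional Material for Section 4

We call a quantity *negligible* if it is $O(d^{-r})$ for every fixed $r$.

### A.1 Proof of Lemma 1 (Drift Expansion)

Reflecting the component of $\mathbf x$ orthogonal to $\mathbf w$ and $\mathbf e$ shows that $\mathbb E[\psi\mathbf x^\perp]$ is parallel to $\mathbf e$. The part of $\psi$ that is even in $y$ contributes nothing to $\mu[\psi]$, by the symmetry $\xi\mapsto-\xi$. With $u=\langle\mathbf w^*,\mathbf x\rangle$, we obtain

$$\mu[\psi]=\mathbb E[h(u)\,\xi\,\psi^\circ(z,V)].$$

Size-biasing $\chi^2_{d-1}$ gives $\chi^2_{d+1}$, so

$$\mathbb E[\xi^2F(z,V)]=\frac{\mathbb E[VF(z,V)]}{d-1}=\mathbb EF(z,W).$$

Hence the polynomials $Q_{ij}=\xi H_i(z)P_j(V)$ are orthonormal, and $\xi\psi^\circ=\sum c_{ij}Q_{ij}$ in $L^2$.

The polynomial $\xi P_j(V)$ is orthogonal to every homogeneous polynomial $Q(\mathbf x^\perp)$ of degree at most $2j$. For even degree this follows from parity. For degree $2r+1$ with $r<j$, the conditional mean $\mathbb E[\xi Q\mid V]$ is a multiple of $V^{r+1}$, and

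$$\mathbb E[V^{r+1}P_j(V)]=(d-1)\,\mathbb E[W^rP_j(W)]=0.$$

So $Q_{ij}$ lies in the Hermite space of degree exactly $l=i+2j+1$. Gaussian integration by parts gives

$$
\mathbb E[h(u)Q_{ij}]=\frac{\lambda_l}{l!}\,\mathbb E\big[\partial_{\mathbf w^*}^lQ_{ij}\big]=\lambda_l\,p_j\frac{m^i\bar m^{2j+1}}{\sqrt{i!}} .
$$

It remains to bound the terms with $l>N$. We have $\sum_l\lambda_l^2/l!\le1$. By Cauchy–Schwarz, their sum is at most $\|\psi^\circ\|\sup_{l>N}\sqrt{\Omega_l}$ in absolute value, where

$$
\Omega_l=\sum_{i+2j+1=l}\binom li m^{2i}\bar m^{2(l-i)}\pi_j,\qquad
\pi_j=(2j+1)!\,p_j^2=\prod_{r=1}^j\frac{2r+1}{d+2r-1}.
$$

The sequence $\pi_j$ is nonincreasing, with $\pi_0=1$ and $\pi_j\le C_jd^{-j}\le C_j\theta^{4j}$. In particular $\Omega_l\le1$, which suffices when $\theta>1/2$.

Suppose $\theta\le1/2$. The terms with $2j\ge N$ total at most $\pi_{\lceil N/2\rceil}\le C\theta^{2N}$. There are at most $N$ other terms. Each is at most $Cl^N\theta^{2i+4j}=Cl^N\theta^{2(l-1)}\le C'\theta^{2N}$, uniformly in $l>N$. ∎

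### A.2 Proof of Lemma 2 (Resonance)

**Part 1.** For type (R), the claims follow from $|\tilde q|\le1$.

For type (S), let $\varsigma_y$ be the constant sign of $q(\cdot,y)$. By (1) and (3),

$$z'=z+\varsigma_y\big(D-sR^2(1-|q(z,y)|)\big).$$

Put $\zeta_d=(V-d)/\sqrt{2d}$ and $v=(z-z_0)/\epsilon$. If $|z|,|\zeta_d|\le d^{1/4}$, then $|D|\le C(1+|\zeta_d|)$ and $sR^2\ge c\sqrt d$. Also, $1-|q(z,y)|\ge c\min\{1,(z-z_0)^2\}$ for both labels. Using $1+|x_1+x_2|\ge(1+|x_1|)/(1+|x_2|)$, we get

$$
|\tilde q|\le C(1+|z|+|\zeta_d|)^p\big(1+\min\{\sqrt d,v^2\}\big)^{-p}. \tag{6}
$$

The range $|z|>d^{1/4}$ has negligible Gaussian mass. Integrating over $z$ therefore gives

$$
\mathbb E_z\big[(1+|z|)^r\max_y|\tilde q|\big]\le C_r\,\epsilon\,(1+|\zeta_d|)^p. \tag{7}
$$

For $|\zeta_d|>d^{1/4}$, inequality (7) follows directly from $|\tilde q|\le1$. So it holds for every value of $V$.

Under either chi-square law, all moments of $\zeta_d$ converge to those of a standard normal variable $\zeta$. By Gram–Schmidt, the coefficients of $P_j$ as a polynomial in $\zeta_d$ converge to those of $H_j$. Part 1 now follows from (7), the bound $|\tilde q|\le1$, and the independence of $z$ and $\mathbf x^\perp$.

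**Part 2.** Let $(\rho_d,\Delta_d)\to(\rho,\Delta)$. Take $V=W$, and couple the variables so that $\zeta_d\to\zeta$ almost surely. By (3), $D\to D_\infty:=\Delta+\rho\zeta/\sqrt2$, locally uniformly in $z$.

For type (R), we have $\tilde q=ay\mathbf 1\{z+b>0\}\mathbf 1\{z+b+ayD>0\}$. Hence

$$\tilde q^\circ=\tfrac a2\big(\mathbf 1\{z+b>0\}+\mathbf 1\{z+b>|D|\}\big).$$

The first term does not contribute to $c_{\iota J}$, because $J\ge1$. The integral of the second term against $H_\iota\varphi$ converges to $G(D_\infty)$, where

$$G(x)=\frac a2\int_{|x|-b}^\infty H_\iota\varphi .$$

For type (S), substitute $z=z_0+\epsilon v$. By (6), the range $|z-z_0|>1$ contributes $o(\epsilon)$, and dominated convergence applies on the remaining range. For fixed $v$, the label $-y_0$ gives $\tilde q\to0$, while the label $y_0$ gives $sR^2(1-|q|)\to\rho\beta v^2$. Thus $\epsilon^{-1}\mathbb E_z[\tilde q^\circ H_\iota]\to G(D_\infty)$, where

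$$
G(x)=\frac{y_0}2H_\iota(z_0)\varphi(z_0)\int_{\mathbb R}q\big(z_0+\varsigma_{y_0}(x-\rho\beta v^2),\,y_0\big)\,dv .
$$

In both cases $G$ is continuous, never zero, and tends to zero at $\pm\infty$. For type (S), we use $H_\iota(z_0)\ne0$ and

$$|G(x)|\le C\int_0^\infty(1+|x-t|)^{-p}t^{-1/2}\,dt.$$

Uniform integrability, from boundedness or from (7), yields

$$
\frac{c_{\iota J}[\tilde q]}\epsilon\to\Gamma(\rho,\Delta)=\mathbb E[G(D_\infty)H_J(\zeta)]=\frac{(\rho/\sqrt2)^J}{\sqrt{J!}}\,\bar G^{(J)}(\Delta),
$$

where $\bar G(\Delta)=\mathbb EG(\Delta+\rho\zeta/\sqrt2)$. Since the convergent parameter sequence was arbitrary, the limit is continuous and the convergence is locally uniform.

All derivatives of $\bar G$ vanish at $\pm\infty$. If $\bar G^{(J)}$ did not take both signs, then $\bar G^{(J-1)}$ would be monotone with zero limits, and hence zero. This would force $\bar G=0$, although $G$ has a strict sign. ∎

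### A.3 Proof of Lemma 3 (Drift at Resonance)

The full series in Section A.1, together with (4), gives $\mu[q]=-\bar m\mathcal R'(m)$. Compatibility therefore implies

$$
\operatorname{sgn}(m)^\iota\mu[q]\ge c|m|^{k-1}\qquad(|m|\le\tau'). \tag{8}
$$

First let $|m|\le u_0d^{-1/4}$, where $u_0\le1$ will be small. Apply Lemma 1 to $\tilde q$ with $N=k+1$, and use Lemma 2.

- The remainder and the terms with $i+2j=k$ total at most $C\epsilon d^{-k/4}$, since $d^{-1/4}\le\sqrt\epsilon$.
- The terms with $i+2j=k-1$ and $j<J$ total at most $Cu_0^2\epsilon|m|^\iota d^{-J/2}$.
- The term $(\iota,J)$, multiplied by $\operatorname{sgn}(m)^\iota$, is at least $c\epsilon|m|^\iota d^{-J/2}$.

For a small constant $u_0$, it follows that

$$\operatorname{sgn}(m)^\iota\mu[\tilde q]\ge\epsilon\big(c|m|^\iota d^{-J/2}-Cd^{-k/4}\big).$$

For even $k$, the bracket equals $d^{-(k-2)/4}(c|m|-Cd^{-1/2})$. For odd $k$, it equals $d^{-(k-2)/4}(cd^{-1/4}-Cd^{-1/2})$. Multiplying by $\kappa/\sqrt\epsilon$ and adding (8) proves the claim in this range.

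Now let $u_0d^{-1/4}\le|m|\le\tau'$. Lemma 1 with $N=k-1$ gives $|\mu[\tilde q]|\le C\sqrt\epsilon\,|m|^{k-1}$. For small $\kappa$, inequality (8) then gives

$$\operatorname{sgn}(m)^\iota\mu[\chi]\ge c|m|^{k-1}\ge c'd^{-(k-2)/4}\big(|m|+d^{-1/2}\big).\qquad∎$$

### A.4 Proof of Lemma 4 (Escape from Small Overlap)

Expectations are conditional on the current iterate.

**Moments.** For a unit vector $\mathbf v\perp\mathbf w$ and $r\ge2$, Lemma 2 gives $\mathbb E|\chi\langle\mathbf v,\mathbf x\rangle|^r\le C_r\epsilon^{1-r/2}$. Rosenthal's inequality states that independent copies $Y_1,\dots,Y_M$ of a centered variable $Y$ satisfy

$$\mathbb E\Big|\sum_iY_i\Big|^r\le C_r\big((M\,\mathbb EY^2)^{r/2}+M\,\mathbb E|Y|^r\big).$$

Since $M\epsilon\ge1$, we obtain

$$
\big\|\langle\mathbf U-\mathbb E\mathbf U,\mathbf v\rangle\big\|_{L^r}\le\frac{C_rs}{\sqrt M},\qquad
\big\|\,\|\mathbf U-\mathbb E\mathbf U\|\,\big\|_{L^r}\le C_rs\sqrt{\frac dM}. \tag{9}
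$$

The second bound follows from the first by Minkowski's inequality. Also, $\mathbb E\mathbf U=s\mu[\chi]\mathbf e$.

Assume $|m|<\tau'$, and put

$$[X]=1+|X|,\qquad\delta=|\mathbb EZ|/[X],\qquad\sigma=\delta+M^{-1/2}.$$

Lemma 1 with $N=2$ gives $|\mu[\chi]|\le C(|m|+d^{-1/2})$. Since $s\asymp d^{-1/2}$, we get $\delta\le Cd^{-1/2}$ and $\sigma\le Cd^{-3/8}$. Moreover,

$$\sigma^2\le o(\delta)+2\nu/C_0. \tag{10}$$

By (9), the $L^r$ norms of $\|\mathbf U\|$ and $Z/[X]$ are at most $C_r\sigma$. By (5), $|X_+-X-Z|\le|X+Z|\,\|\mathbf U\|^2/2$. This error has $L^r$ norm at most $C_r[X]\sigma^2$. These constants do not depend on $C_0\ge1$.

**Taylor expansion.** Let $\Phi(0)=0$ and $|\Phi^{(j)}(X)|\le C_\Phi[X]^{-j}$ for $j=1,2,3$. Then $\Phi=O(\log d)$ on $[-\sqrt d,\sqrt d]$.

The second-order Taylor remainder is $O(\log d)\,|X_+-X|^3/[X]^3$. When $|X_+-X|\le[X]/2$, this follows from the bound on $\Phi'''$. Otherwise it follows by bounding each term separately. As $\sigma^3\log d=o(\sigma^2)$,

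$$
\mathbb E\Phi(X_+)-\Phi(X)\ge\Phi'\,\mathbb EZ+\tfrac12\Phi''\,\mathbb EZ^2-C|\Phi'|[X]\sigma^2-o(\sigma^2), \tag{11}
$$

where $C$ does not depend on $\Phi$. We choose $\Phi$ so that the right side is at least $c\nu$.

**Odd $k$.** Take $\Phi=\operatorname{arcsinh}$. Lemma 3 gives $\mathbb EZ=\delta[X]$ with $\delta\ge c\nu$. The right side of (11) is at least $\delta-C\sigma^2$. By (10), this is at least $\delta/2$ when $C_0$ is large.

**Even $k$.** For constants $B_1,B_2>0$, take

$$
\Phi'(X)=\frac{\sinh(B_1X)}{B_2+X\sinh(B_1X)},\qquad
\Phi''(X)=\frac{B_1B_2\cosh(B_1X)-\sinh^2(B_1X)}{(B_2+X\sinh(B_1X))^2}.
$$

The derivative bounds hold, because $\Phi'(X)-1/X$ and its derivatives decay exponentially. Also, $\Phi'$ has the sign of $X$, and $\Phi''\ge-\Phi'^2\ge-|\Phi'|/|X|$.

Suppose $|X|\ge2K_0$. Lemma 3 gives $\operatorname{sgn}(X)\mathbb EZ=\delta[X]$ with $\delta\ge c\nu$. The right side of (11) is at least

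$$|\Phi'|[X](\delta-C\sigma^2)-o(\sigma^2),$$

with $C$ independent of $B_1,B_2$. Fix $C_0$ so that $C\sigma^2\le\delta/2$. For any fixed $B_1,B_2$, the factor $|\Phi'|[X]$ is bounded below on this range. The increment is therefore at least $c\nu$.

Suppose $|X|<2K_0$. Since $q\tilde q\ge0$, we have

$$\mathbb E[\chi^2\xi^2]\ge\mathbb E\min_yq(z,y)^2>0.$$

Hence $\mathbb EZ^2\ge c/M$. We also have $\mathbb EZ^2\ge\delta^2$, so $\mathbb EZ^2\ge c\sigma^2$. Lemma 3 gives $\Phi'\mathbb EZ\ge-C\nu|\Phi'|$, and $\nu\le2C_0\sigma^2$. Wherever $\Phi''\ge0$, the right side of (11) is thus at least

$$\sigma^2\big(c'\Phi''-C'|\Phi'|-o(1)\big),$$

with $c',C'$ independent of $B_1,B_2$. Take $B_1=C'/c'$. As $B_2\to\infty$, uniformly on $[-2K_0,2K_0]$,

$$B_2\big(c'\Phi''-C'|\Phi'|\big)\to C'\big(\cosh(B_1X)-|\sinh(B_1X)|\big)>0.$$

A large fixed $B_2$ therefore makes $\Phi''$ positive on this range and makes the increment at least $c\nu$.

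**Stopping.** Let $\mathsf t$ be the number of iterations until $|m|\ge\tau'$. Optional stopping gives $c\nu\,\mathbb E\min(\mathsf t,T_0)\le C\log d$. Markov's inequality completes the proof. ∎

### A.5 Proof of Theorem 1 (Sample Complexity of EISAM)

Fix $\tau'\in(\tau,\tau_\star)$. By Lemma 2, choose $\Delta$ with $\lambda_k\Gamma(\rho,\Delta)>0$. Choose $\kappa$ small enough for Lemma 3, and also so that

$$
\operatorname{sgn}(m)^\iota\mu[\chi]\ge c\qquad(\tau\le|m|\le\tau'). \tag{12}
$$

This is possible by (8) and the bound $|\mu[\tilde q]|\le C\sqrt\epsilon$. Take $C_0$ from Lemma 4. With probability $1-O(1/\log d)$, some $t\le T$ has $|m_t|\ge\tau'$.

We show that the overlap is then retained. The number of iterations is polynomial in $d$, and $M\ge d^{3/4}$. Apply (9) with a large $r$, followed by Markov's inequality and a union bound. With probability tending to one, every iteration satisfies

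$$|\langle\mathbf U_t-\mathbb E\mathbf U_t,\mathbf e_t\rangle|\le s_td^{-1/8},\qquad\|\mathbf U_t\|\le s_td^{3/16}.$$

Since $s_t\le Cd^{-1/2}$, equation (5) gives

$$m_{t+1}-m_t=s_t\big(\bar m_t\mu[\chi]+O(d^{-1/8})\big).$$

All steps are therefore $o(1)$. By (12), a step taken from $\tau\le|m|\le\tau'$ increases $|m|$ when $k$ is even, and increases $m$ when $k$ is odd.

For even $k$, it follows that $|m|$ cannot fall below $\tau$ after reaching $\tau'$. For odd $k$, the initial overlap is $o(1)$ in probability, so $m$ never reaches $-\tau'$. After reaching $\tau'$, it stays at least $\tau$.

Finally, $n=MT=O(\nu^{-2}\log^2d)=O(\epsilon^{-1}d^{k/2}\log^2d)$. ∎

### A.6 Proof of Theorem 2 (One Schedule for an Interval of Radii)

By Lemma 2 and compactness, there are finitely many nondegenerate compact rectangles on which $\lambda_k\Gamma>0$ and whose $\rho$-sides cover $[\rho_-,\rho_+]$. Let $\mathcal K$ be their union. Choose $\kappa$ and $C_0$ for this set as in Section A.5.

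Fix $\rho\in[\rho_-,\rho_+]$. The sequence $\Delta_t=ds_t-\rho\sqrt d$ decreases from at least $\rho_+\sqrt d$ to at most $-\rho_-\sqrt d$. Its steps are at most $\pi\rho_+\sqrt d/T$. Hence $(\rho,\Delta_t)\in\mathcal K$ for at least

$$cT/\sqrt d\ge c\,\nu^{-1}\log^2d$$

consecutive iterations, uniformly in $\rho$. Lemma 4 applies from any starting point. So $|m|$ has reached $\tau'$ by the end of this window, with probability $1-O(1/\log d)$.

For type (R), we have $|\tilde q|\le1$ and $|\chi|\le2$ for every $s_t$. Thus (9) and (12) hold throughout the schedule, and the retention argument of Section A.5 applies unchanged. ∎

### A.7 Proof of Lemma 5 (Drift of One-Sided Methods)

For each type of loss, we prove the first two claims together with the following property.

> $(*)$ For each fixed $i$, on the interval $|V-d|\le L\sqrt d$, the function $\mathbb E_z[\mathbf 1\{|z|\le L\}\psi^\circ H_i]$ differs by at most $\omega$ times a negligible quantity from a smooth function $g_i(V)$ satisfying $|g_i^{(j)}|\le\omega L^{C_{ij}}d^{-j}$ for every $j\ge0$.

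**Type (S).** Call $F(z,V)\ge0$ *tame with scale* $\bar F\ge0$ if, on $\mathcal T$,

$$L^{-C}\bar F\le F\le L^C\bar F,\qquad|\partial_V^jF|\le L^{C_j}\bar Fd^{-j}\quad(j\ge1),$$

with exponents independent of the hyperparameters. The functions $R$ and $R^2$ are tame. Products and nonnegative linear combinations of boundedly many tame functions are tame.

If $F$ is tame, then $|q(z\pm F,y)|$ is tame with scale $(1+\bar F)^{-p}$. Indeed, $1+|z\pm F|$ is within a factor $1+L$ of $1+F$. By the chain rule, each term in the $j$th derivative is at most $L^C(1+\bar F)^{-p-r}\bar F^rd^{-j}$ for some $r\le j$.

Since $q(\cdot,y)$ has constant sign, the preactivation at $\mathbf v_r$ is $z\pm F_r$, with a sign independent of $r$. Here $F_0=0$ and

$$F_{r+1}=F_r+s^{(r)}|q(z\pm F_r,y)|R^2+\rho^{(r)}R.$$

By induction, $|\psi|=\sum_r\gamma^{(r)}|q(z\pm F_r,y)|$ is tame, with the same scale for both labels. For each label, $\psi$ has constant sign. Let $\omega$ be this scale times a suitable power of $L$. The first two claims and $(*)$ follow.

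**Type (R).** Take $\omega=\sum_r\gamma^{(r)}$, so that $|\psi|\le\omega$. For the label $y_1=-\varsigma a$, the inner steps keep an active neuron active. For this label, $|\psi|=\omega\mathbf 1\{z+b>0\}$. As $m\to0$,

$$\mathbb P(z+b>0,\ y=y_1)\to\tfrac12\,\mathbb P(z>-b)\,(1+y_1\lambda_0)>0,$$

since $h$ is not constant. This proves the second claim.

For the other label, $|\psi|=\sum_r\gamma^{(r)}\mathbf 1\{z+b>F_r\}$. Each $F_r$ has the form $F=s'R^2+\rho'R$ with $s',\rho'\ge0$. Put $\bar F=s'd+\rho'\sqrt d$. On the set $|z|\le3L$, $|V-d|\le L\sqrt d$, the following hold:

- $F=(1+o(1))\bar F$;
- $|\partial_zF|\le C\bar FL/d$;
- each partial derivative of $F$ in the variables $(z,V/d)$ is $O(\bar F)$.

If $\bar F\ge2L$, the indicator vanishes on $\mathcal T$. Otherwise, $z+b-F$ has derivative $1+o(1)$ in $z$, and it has a unique root $z(V)\in(-3L,3L)$. Implicit differentiation gives $|z^{(j)}(V)|\le L^{C_j}d^{-j}$. The indicator contributes $\int_{z(V)}^\infty H_i\varphi$, up to a negligible error. This proves $(*)$.

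For EISAM with $|s\sqrt d-\rho|\ge c_0(s\sqrt d+\rho)$, the shift $D=sR^2-\rho R$ has constant sign on the same set. The three listed properties hold for $F=|D|$ and $\bar F=|sd-\rho\sqrt d|$. The same argument applies with $\omega=s+\eta$.

**The drift.** For $j\ge1$, the Taylor polynomial of $g_i$ of degree $j-1$ at $V=d$ is orthogonal to $P_j$. On $|V-d|\le L\sqrt d$, the remainder is at most $\omega L^Cd^{-j/2}$. The complementary range has probability at most $e^{-cL^2}$ and contributes negligibly. Together with the trivial case $j=0$, this gives

$$|c_{ij}[\psi\mathbf 1_{\mathcal T}]|\le\omega L^{C}d^{-j/2}$$

for each fixed $i,j$. Apply Lemma 1 with $N=2k$. Since $\theta\le2d^{-1/4}$, the remainder is $O(\omega d^{-k/2})$. Each term of the sum has $i+2j\ge k-1$, and so is at most

$$\omega L^C|m|^id^{-j}\le\omega L^{C'}d^{-(k-1)/2}.\qquad∎$$

### A.8 Proof of Theorem 3 (Lower Bound for SGD, SAM and Extragradient)

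Take $C_2=C_1+4$ in Lemma 5, and suppose $n\le d^{k-1}/(4L^{2C_3})$. Let $\mathsf t$ be the first time at which $|X_t|>L^{C_2}$. For $t\ge\mathsf t$, compute the variables below at a fixed weight orthogonal to $\mathbf w^*$. Then Lemma 5 applies to every example.

Number the examples in order. For example $i$ in iteration $t$, set

$$
\alpha_i=\frac{\sqrt d\,\psi_i\mathbf 1_{\mathcal T}}{M_t},\qquad\bar\alpha_i=\frac{\sqrt d\,\omega_t}{M_t},\qquad Y_i=\bar m_t\,\alpha_i\,\xi_i\mathbf 1\{|\xi_i|\le L\}.
$$

The numbers $\bar\alpha_i$ are deterministic. Truncating $\xi_i$ changes the conditional mean by $\bar\alpha_i$ times a negligible quantity. Given the earlier examples, we therefore have

$$
|\alpha_i|\le\bar\alpha_i,\qquad\mathbb P(|\alpha_i|\ge\bar\alpha_iL^{-C_1})\ge c,\qquad|\mathbb EY_i|\le\bar\alpha_i/\sqrt n. \tag{13}
$$

Except with negligible probability, $|X_0|\le L$, and every example satisfies $\mathcal T$ and $|\xi_i|\le L$. On this event, for $t<\mathsf t$, the variable $Z_t$ is the sum of the $Y_i$ in iteration $t$.

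**Step 1: a self-normalized bound.** Fix a deterministic set $I$ of examples. Sort it by decreasing $\bar\alpha_i$, and cut it into groups of size $N=\lceil L^2\rceil$, the last possibly shorter. Let $I_1$ be the first group and $I'=I\setminus I_1$. Cauchy–Schwarz gives

$$\Big|\sum_{I_1}Y_i\Big|\le L\sqrt N\Big(\sum_I\alpha_i^2\Big)^{1/2}.$$

By (13) and Azuma's inequality, except with probability $2e^{-L^2/8}$,

$$\Big|\sum_{I'}Y_i\Big|\le(1+L^2)\Big(\sum_{I'}\bar\alpha_i^2\Big)^{1/2}.$$

Except with probability $n(1-c)^N$, every full group contains an index with $|\alpha_i|\ge\bar\alpha_iL^{-C_1}$. For that index, $L^{C_1}|\alpha_i|$ dominates every $\bar\alpha_j$ in the next group. Hence $\sum_{I'}\bar\alpha_i^2\le NL^{2C_1}\sum_I\alpha_i^2$, and

$$
\Big|\sum_IY_i\Big|\le2L^{C_1+3}\Big(\sum_I\alpha_i^2\Big)^{1/2}. \tag{14}
$$

A union bound gives (14) for all intervals of iterations, except with negligible probability.

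**Step 2: a lower bound on the step length.** For $t<\mathsf t$, project $\mathbf U_t$ onto the orthogonal complement of $\mathbf w_t$ and $\mathbf e_t$. Condition on $z_i,\xi_i,V_i,y_i$ for the batch. The projection is $\sum_ib_i\boldsymbol\theta_i$, where the $\boldsymbol\theta_i$ are independent uniform unit vectors in $\mathbb R^{d-2}$. Since $V_i-\xi_i^2\ge d/2$, we have $b_i^2\ge\alpha_i^2/2$.

If the $b_i$ are not all zero, rescale so that $\sum b_i^2=1$, and let $\mathbf S_j$ be the partial sums. Then

$$\|\mathbf S_j\|^2-\sum_{i\le j}b_i^2=2\sum_{i\le j}b_i\langle\mathbf S_{i-1},\boldsymbol\theta_i\rangle$$

is a martingale. Until it leaves $[-\frac12,\frac12]$, its increments are conditionally sub-Gaussian with variance proxies $6b_i^2/(d-2)$. It therefore leaves this interval with probability at most $2e^{-(d-2)/48}$.

Except with negligible probability, it follows that $\|\mathbf U_t\|^2\ge\frac14\sum_i\alpha_i^2$ for every $t<\mathsf t$, where the sum is over the batch. Combining this with (14), every interval $I$ of iterations before $\mathsf t$ satisfies

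$$
\Big|\sum_{t\in I}Z_t\Big|\le\Lambda\Big(\sum_{t\in I}\|\mathbf U_t\|^2\Big)^{1/2},\qquad\Lambda=4L^{C_1+3}. \tag{15}
$$

**Step 3: confinement.** Divide the iterations into consecutive blocks, ending a block as soon as its sum of $\|\mathbf U_t\|^2$ reaches $1$. Unroll (5) from the start of a block.

The variables $Z_t$ enter with nondecreasing weights in $(0,1]$. By summation by parts and (15), the steps before the one that completes the block contribute at most $\Lambda$ in absolute value. The completing step contributes at most $|Z_t|/\sqrt{1+\|\mathbf U_t\|^2}\le\Lambda$. Over a complete block, the starting value is multiplied by at most $2^{-1/2}$.

We have $|X_0|\le7\Lambda$ and $7/\sqrt2+2<7$. By induction, $|X|\le7\Lambda$ at the start of every block. Hence $|X_t|\le9\Lambda<L^{C_2}$ for all $t\le\min(\mathsf t,T)$. This implies $\mathsf t>T$, which proves the theorem. ∎

### A.9 Proof of Corollary 1 (Gap in Test Error)

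We have $\mathbb E[y\mid z]=\sum_l\lambda_lm^lHe_l(z)/l!$, and this function is continuous in $L^2$ for $m\in[-1,1]$. Hence

$$\operatorname{err}(\mathbf w)=\tfrac12\big(1-\mathbb E\,|\mathbb E[y\mid z]|\big)$$

is a continuous function of $m$ that does not depend on $d$. It equals the Bayes error at $m=\pm1$, and $\frac12(1-|\lambda_0|)$ at $m=0$.

The law of each run is invariant under rotations that fix $\mathbf w^*$. Let $m^j$ be the overlap of run $j$. Independence gives $\langle\mathbf w^i,\mathbf w^j\rangle=m^im^j+o(1)$ in probability for $i\ne j$.

For EISAM, the sum $S=\sum_j|m^j|$ is at least $N\tau$ with probability tending to one, and the chosen signs align the overlaps. Therefore

$$\langle\hat{\mathbf w},\mathbf w^*\rangle^2\ge\frac{S^2}{S^2+N}-o(1)\ge1-\frac1{N\tau^2}-o(1).$$

A large fixed $N$ proves the first claim.

For runs as in Theorem 3, every $m^j$ is $o(1)$, so the outputs are asymptotically orthonormal. Hence $\langle\hat{\mathbf w},\mathbf w^*\rangle=o(1)$, which proves the second claim. ∎
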